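# Average Age of Information versus Exponential Age Penalty over the Gaussian Channel without Feedback: Exact Thresholds for Large Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how small the average age of information (AoI) can be when the exponential $\alpha$-$\beta$ AoI penalty must also be controlled. Updates of $L$ bits arrive at Poisson rate $\lambda$ and are sent without feedback over a Gaussian channel with long-term average signal-to-noise ratio $\gamma$. We allow all causal codes, with shared randomness and with generation times known to the receiver. For fixed $0<\alpha<\min\{\lambda,\gamma/2\}$ and $L\to\infty$, we find two explicit thresholds $a_2\le a_1$. Subject to an average AoI of at most $aL$, the least penalty is $e^{\Theta(L)}$ if $a>a_1$, is $e^{\Theta(L^2)}$ if $a_2<a<a_1$, and is at least doubly exponential if $a<a_2$. The threshold $a_2$ is approached by encoding a few extra updates in short pulses and in the timing of ordinary packets. For $\gamma$ below about $15.8$, there is an interval of positive $\alpha$ on which a finite penalty costs no average AoI to first order. Conventional packet management incurs a first-order loss for every $\alpha>0$.

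## I. Introduction

A remote monitor needs information that is fresh on average and is very rarely stale. The age of information (AoI), which is the time since the generation of the freshest delivered update, describes both needs [1]. Its mean measures the first, and the mean of a rapidly growing function of the AoI measures the second.

Several works have studied the latter kind of metric. General age penalties were optimized in [2], and the $\alpha$-$\beta$ penalty $\beta(e^{\alpha\Delta}-1)$ was proposed in [3]. For short packets, [4] analyzed the peak-age violation probability. Tang, Yang, Zhou, and Lee [5] computed the average $\alpha$-$\beta$ penalty on a Gaussian channel without feedback under three strategies: non-preemption with no buffer (NPNB), non-preemption with one buffer (NPOB), and preemption. They gave conditions on $\alpha$ for the penalty to be finite. They also observed numerically that a larger $\alpha$ calls for a lower coding rate, and interpreted $\alpha$ as a reliability requirement.

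Other works have optimized the code. For erasure channels without feedback, [6] and [7] studied the average AoI of block codes. Most recently, [8] showed that alternating between blocklengths can reduce the exponential penalty, and gave a finiteness condition for periodic schedules. In [5] and [8], each packet is decoded on its own, so the same packets determine both the mean and the tail of the AoI. These results leave open how much average AoI a given $\alpha$ must cost when the code is unrestricted.

In this paper, we answer this question to first order in the update size $L$. We fix the arrival rate $\lambda$, the average signal-to-noise ratio (SNR) $\gamma$, and $\alpha$. We assume shared randomness and generation times known to the receiver. For large $L$, the strategies of [5] need $\alpha\le\gamma/4$ and must code as if the SNR were at most $(\sqrt\gamma-\sqrt{2\alpha})^2$. We construct schemes for every $0<\alpha<\min\{\lambda,\gamma/2\}$ that give up only about $2\alpha$ of SNR. Packet timing can recover part or all of this loss, at the price of a penalty $e^{\Theta(L^2)}$. We prove matching lower bounds for all causal codes.

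The proofs build on several earlier ideas. Giving a few bits extra protection is the bit-wise unequal error protection problem of [9]. There it was shown that a special bit has zero error exponent at the capacity of a discrete memoryless channel without feedback. The outcome here differs because an age-optimal transmitter may leave the channel idle. Conveying information by timing goes back to [10], and was studied for status updates in [11]. Our protection layer uses low-rate list decoding [12]. Our lower bound uses monotone transport to a Gaussian law as in [13], combined with Stein's identity and added noise as in [14].

## II. System Model and Average AoI Penalty

### A. System Description

Updates are generated by a Poisson process of rate $\lambda$. Their contents are independent and uniform on $\{0,1\}^L$. Channel use $t=1,2,\ldots$ occupies the interval $(t-1,t]$ and has output $Y_t=X_t+Z_t$, where the $Z_t$ are independent standard normal variables.

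Let $U$ collect the generation times and any shared randomness. It is known at both ends. The contents, the noise, and $U$ are independent. A *scheme* consists of the following.

1. The transmitter chooses $X_t$ as a function of $U$ and the contents of the updates generated by time $t-1$, subject to $\limsup_{H\to\infty}H^{-1}\sum_{t\le H}\mathbb E X_t^2\le\gamma$.
2. At each integer time $t$, the receiver may use $U$ and $Y^t$ to decide the contents of any updates generated so far. Each update is decided at most once.

An update is *delivered* when it is decided correctly. As in [5], a wrong decision counts as a loss. The receiver is not told which decisions are correct. Our constructions use only past generation times.

### B. Formulation of the Trade-off

Let $u(t)$ be the largest generation time of an update delivered by time $t$, with $u(t)=0$ if there is none. Let $\Delta(t)=t-u(t)$. For $\alpha,\beta>0$, the average AoI and the average penalty are

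$$\overline\Delta=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb E\Delta(t)\,dt,\qquad \overline C=\limsup_{H\to\infty}\frac\beta H\int_0^H\mathbb E\big[e^{\alpha\Delta(t)}-1\big]dt .$$

We study

$$C^*(L,a)=\inf\{\overline C:\ \overline\Delta\le aL\},$$

with $\inf\emptyset=\infty$. Since $\Pr[\Delta(t)\ge d]\ge e^{-\lambda d}$ for $t\ge d$, every scheme has $\overline C=\infty$ when $\alpha\ge\lambda$. All asymptotic statements are for $L\to\infty$ with $\gamma,\lambda,\alpha,\beta,a$ fixed. Information quantities are in nats unless stated otherwise.

Let $R(P)=\frac12\log_2(1+P)$. Suppose packets of power $P>0$ and length $L/R(P)$ are sent periodically and occupy a fraction $\theta\in(0,1]$ of the time. In the absence of errors, their average AoI is $LA(P,\theta)$, where

$$A(P,\theta)=\frac{1+1/(2\theta)}{R(P)} .$$

Let $z$ be the positive root of $z(1+z)=P(1+\theta z)$, and define

$$G(P,\theta)=\theta z+\ln(1+\theta z)-\theta\ln(1+z). \tag{1}$$

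For fixed $\theta$, both $z$ and $G$ increase strictly with $P$. We have $\theta(P-z)=\theta(1-\theta)z^2/(1+\theta z)$. The inequality $\ln x\le x-1$ gives

$$G-\theta z=\theta\ln\frac{1+\theta z}{1+z}+(1-\theta)\ln(1+\theta z)\le\frac{\theta(1-\theta)z^2}{1+z}.$$

Hence

$$G(P,\theta)\le\theta P,\quad\text{with equality if and only if }\theta=1. \tag{2}$$

For $0<\alpha<\gamma/2$, define

$$\begin{aligned}
a_0(s)&=\min\{A(P,\theta):\theta P\le s\},\\
a_1&=a_0(\gamma-2\alpha),\\
a_2&=\min\{A(P,\theta):\theta P\le\gamma,\ G(P,\theta)\le\gamma-2\alpha\}.
\end{aligned}\tag{3}$$

The minima exist because each set $\{A\le a,\ \theta P\le s\}$ is compact. Indeed, on this set $R(P)\ge3/(2a)$, $\theta\ge1/(2aR(P))$, and $P/R(P)\le2as$. By (2), $a_0(\gamma)\le a_2\le a_1$.

## III. Analysis of the Trade-off

### A. Conventional Packet Management

We first bound the three strategies of [5]. We use the true block error probability, since the normal approximation does not describe exponentially small errors. The proof uses simple forms of Shannon's bounds [15].

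**Theorem 1.** *Consider the NPNB, NPOB, or preemption strategy with a code of any blocklength $M$ whose codewords have energy at most $M\gamma$. If $\overline C<\infty$ along a sequence $L\to\infty$, then $\alpha\le\gamma/4$ and*

$$\liminf\frac{\overline\Delta}{L}\ge\frac{3}{2R\big((\sqrt\gamma-\sqrt{2\alpha})^2\big)}. \tag{4}$$

*Proof:* Let $\epsilon$ be the block error probability. At most $d/M+1$ packets finish in an interval of length $d$, so $\Pr[\Delta(t)\ge d]\ge\epsilon^{d/M+1}$ for $t\ge d$. A finite penalty therefore requires $\epsilon\le e^{-\alpha M}$. Fano's inequality then gives $M\to\infty$.

Two distinct random codewords have mean squared distance at most $2M\gamma/(1-2^{-L})$. The mean error probability of two codewords at distance $x$ is at least $Q(x/2)$, where $Q$ is the Gaussian tail function. Convexity of $Q(\sqrt{\cdot})$ yields $\epsilon\ge e^{-M(\gamma/4+o(1))}$. Thus $\alpha\le\gamma/4$.

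Put $s=(\sqrt\gamma-\sqrt{2\alpha})^2$, and suppose that $\limsup L/M>R(s')$ for some $s'\in(s,\gamma)$. Scale the inputs by $\sqrt{s'/\gamma}$ and keep the decoder. By Fano's inequality, its error probability is now bounded away from zero along a subsequence. Under the scaled channel, given the codeword, the log-likelihood ratio to the true channel is normal with mean $\mu\le M(\sqrt\gamma-\sqrt{s'})^2/2$ and variance $2\mu$. Changing measure gives

$$\epsilon\ge\exp\big(-M(\sqrt\gamma-\sqrt{s'})^2/2-O(\sqrt M)\big)>e^{-\alpha M},$$

a contradiction. Hence $\limsup L/M\le R(s)$.

Finally, deliveries are at least $M$ apart and each has age at least $M$. Thus $\overline\Delta\ge3M/2$, which proves (4). ∎

### B. A Two-Layer Scheme

We next use separate layers for the mean and the tail. A packet layer works near capacity. A protection layer carries a constant number of updates in each long frame.

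**Theorem 2.** *Let $0<\alpha<\min\{\lambda,\gamma/2\}$. If $a>a_2$, then $C^*(L,a)\le e^{O(L^2)}$. If $a>a_1$, then $C^*(L,a)\le e^{O(L)}$.*

*Proof:* Let $a>a_2$. By slightly reducing $P$ in a minimizer of (3), we obtain $(P,\theta)$ with $A<a$, $\theta P\le\gamma$, and $G<\gamma-2\alpha$. Fix

$$\alpha<\alpha_1<\alpha_2<\min\{\lambda,(\gamma-G)/2\}.$$

We use a small constant $\eta>0$ and large integer constants $m,K,B$, chosen in this order.

*Step 1: Spherical signals.* A *slot* consists of $m$ channel uses. Let $p_0$ be the standard normal density on $\mathbb R^m$. Let $p_1$ be the output density when the input $X$ is uniform on the sphere of radius $\sqrt{mP}$. For fixed $x>0$, uniformly in $y$,

$$\frac{p_1(y)}{p_0(y)}\le\exp\Big(\frac{P\|y\|^2}{2(1+x)}-\frac m2\big(P-x+\ln(1+x)\big)+o(m)\Big) \tag{5}$$

as $m\to\infty$. To see this, note that the left side equals $e^{-mP/2}\mathbb Ee^{\langle y,X\rangle}$. Let $V\sim\mathcal N(0,\frac P{1+x}I_m)$. Spherical averages of $e^{\langle y,\cdot\rangle}$ increase with the radius, so

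$$\mathbb Ee^{\langle y,V\rangle}\ge\Pr[\|V\|^2\ge mP]\;\mathbb Ee^{\langle y,X\rangle}.$$

By Cramér's theorem, the probability is $\exp(-\frac m2(x-\ln(1+x))+o(m))$. This proves (5).

With $x=P$, (5) bounds $p_1$ by $e^{o(m)}$ times the $\mathcal N(0,(1+P)I_m)$ density. Hence a slot carries mutual information at least $\frac m2\ln(1+P)-o(m)$.

Now take $x=z$, put $v=P/(1+z)$, and define

$$\chi(f)=\tfrac12\big[f(P-z+\ln(1+z))+\ln(1-fv)\big].$$

By (5) and Hölder's inequality, there is a sequence $\varepsilon_m\to0$ such that

$$\int p_1^fp_0^{1-f}\le e^{-m\chi_m(f)},\qquad 0\le f\le1, \tag{6}$$

where $\chi_m=(\chi-\varepsilon_m)^+$ for $fv<1$ and $\chi_m=0$ otherwise. The function $\chi_m$ is continuous and bounded. Since $1-\theta v=1/(1+\theta z)$,

$$\chi(\theta)=(\theta P-G)/2. \tag{7}$$

*Step 2: Frame structure.* The packet length and the packet spacing are

$$T=m\Big\lceil\frac{(1+\eta)L}{mR(P)}\Big\rceil,\qquad M=m\Big\lceil\frac{T}{m\theta}\Big\rceil .$$

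A *segment* consists of one pulse followed by $(B+1)M$ channel uses. It has a *label* $(s,o)$, with sign $s\in\{\pm1\}$ and offset $o\in\{0,m,\ldots,M-m\}$. The pulse is a single input of value $s\sqrt{(\gamma-\theta P)(B+1)M}$. Packets start at times $o+jM$ after the pulse, for $0\le j<B$. All other inputs are zero.

A *frame* consists of $S=c_1L$ segments, where the integer $c_1$ is chosen in Step 4. Its length is $N=S((B+1)M+1)=\Theta(L^2)$. Packets have power $P$ and $T\le\theta M$, so each frame has energy at most $\gamma N$. The first $K$ updates generated in each frame are *reserved* for the protection layer.

*Step 3: Packet layer.* For every integer $b$, draw an independent shared codebook of $2^L$ words, each consisting of $T/m$ independent spherical vectors. Associate with $b$ the latest unreserved update generated in $(b-\sqrt L,b]$. A packet starting at $b$ carries this update using codebook $b$. If there is no such update, it carries the first codeword.

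The receiver does not need to know the labels. For every $b$, at time $b+T$, it tests the words of codebook $b$. A word passes if the sum over its slots of $\ln(p_0(y-x)/p_1(y))$ exceeds $(1+\eta/2)L\ln2$. If exactly one word passes, the receiver uses it to decide the associated update, provided that this update exists and is undecided.

A packet starting at $b$ is delivered at time $b+T$ unless one of the following occurs.

- It has no associated update. This requires at most $2K$ arrivals in an interval of length $\sqrt L$.
- Its codeword fails the test. For large $m$, the mean of the statistic exceeds the threshold by $\Omega(L)$. Each summand $i$ satisfies $\mathbb Ee^{-i}\le1$, so Chernoff's bound gives probability $e^{-\Omega(L)}$.
- An untransmitted word passes in a codebook with index in $(b-\sqrt L,b]$. Such a word is independent of the outputs, so its likelihood ratio has mean one. By Markov's inequality, this event has probability at most $(\sqrt L+1)2^{-\eta L/2}$.

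Thus each packet fails with probability $e^{-\Omega(\sqrt L)}$.

*Step 4: Protection layer.* The $K$ reserved updates of a frame form a message $w\in\{0,1\}^{KL}$, which determines the $S$ labels of the next frame. If there are fewer than $K$ updates, an arbitrary message is sent and is not decoded.

Given $w$, the output of that next frame, averaged over the codebooks, has a product density $q_w$. Its factors are $p_1$ in occupied slots, $p_0$ in empty slots, and shifted normal densities at the pulses. At the end of the frame, the receiver lists the $K$ messages with the largest $q_w$. It decides the $j$th reserved update from the $j$th component of the $j$th listed message. If the true message is on the list, at least one decision is correct.

If the true message $w_0$ is not listed, then $K$ other messages have at least its likelihood. This has probability at most

$$\sum_{\{w_1,\ldots,w_K\}\not\ni w_0}\int\prod_{i=0}^Kq_{w_i}^{1/(K+1)}. \tag{8}$$

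Consider the $K+1$ labels that these messages assign to one segment. Let $\bar s$ be their mean sign, and let $f_j$ be the fraction of them that occupy slot $j$. Define the *score* of the segment as

$$\frac{\gamma-\theta P}{2}(1-\bar s^2)+\frac{m}{(B+1)M}\sum_j\chi_m(f_j). \tag{9}$$

By (6) and a Gaussian integral for the pulse, the segment contributes a factor at most $\exp(-(B+1)M\cdot\text{score})$ to the integral in (8).

Choose all labels of all messages independently and uniformly. Then $\mathbb E\bar s^2=1/(K+1)$. A slot starting at a time in $[M,BM)$ after the pulse is occupied with probability $T/M\to\theta$. By (7) and the law of large numbers in $K$, the mean score is at least

$$(\gamma-\theta P)/2+(\theta P-G)/2=(\gamma-G)/2,$$

up to an error that is arbitrarily small for large $m,K,B$, and $L$. It therefore exceeds $\alpha_2$ by a constant.

The scores are bounded independently of $L$. By Hoeffding's inequality, a given tuple of distinct messages has average score below $\alpha_2$ with probability $e^{-\Omega(S)}$. There are at most $2^{K(K+1)L}$ tuples. For large $c_1$, we can thus fix labels for which every tuple has average score at least $\alpha_2$. Then (8) is at most

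$$2^{K^2L}e^{-\alpha_2S(B+1)M}\le\tfrac12e^{-\alpha_1N}. \tag{10}$$

Since $\alpha_1<\lambda$, the probability of fewer than $K$ arrivals in a frame is also at most $\frac12e^{-\alpha_1N}$.

*Step 5: Penalty and average AoI.* Given all generation times and contents, the outputs of different frames are independent, and (10) holds for every message. Arrivals in different frames are also independent. Hence the protection layer fails in $j$ specified frames with probability at most $e^{-j\alpha_1N}$. For all $t$ and $j\ge1$, it follows that

$$\Pr[\Delta(t)>(j+2)N]\le e^{-j\alpha_1N}.$$

Summing over $j$ gives $\overline C\le2\beta e^{3\alpha N}$ for large $L$, and $\mathbb E\Delta(t)^2=O(N^2)$.

Let $b(t)$ be the start of the last packet finished by time $t$. If this packet was delivered, then $\Delta(t)\le t-b(t)+\sqrt L$. By the Cauchy–Schwarz inequality, the opposite event contributes $O(N)e^{-\Omega(\sqrt L)}$ to $\mathbb E\Delta(t)$. Consecutive packets start $M$ apart, except for one gap of at most $3M$ per segment. Therefore

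$$\overline\Delta\le T+M/2+O(M/B)+o(L)\le aL$$

for small $\eta$ and large $B$. This proves the first claim.

*Step 6: The case $a>a_1$.* Choose $(P,\theta)$ with $A<a$ and $\theta P<\gamma-2\alpha$. Take $\alpha<\alpha_1<\alpha_2<\min\{\lambda,(\gamma-\theta P)/2\}$. Use one segment per frame, fix its offset at zero, and replace its pulse by $S=c_1L$ pulses that share the same total energy equally. The labels are now the signs of these pulses, and the score of a pulse is the first term of (9).

Step 4 bounds the list error by $2^{K^2L}e^{-\alpha_2(B+1)M}$, with $K$ and $c_1$ independent of $B$. The frame length is $N=S+(B+1)M=O(L)$. For large $B$, the list error is again at most $\frac12e^{-\alpha_1N}$. The one long gap per frame has length $S+2M$ and adds $O(L/B)$ to the average AoI. Step 5 now gives $\overline\Delta\le aL$ and $\overline C\le e^{O(L)}$. ∎

The two terms of (9) show where the protection comes from. Spare power supplies the exponent $(\gamma-\theta P)/2$. Packet timing supplies $(\theta P-G)/2$, which uses no extra power and is positive whenever $\theta<1$.

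### C. Lower Bounds for All Schemes

To show that both thresholds are exact, we need two lemmas. For $\sigma\ge1$ and $r\ge0$, define $g(\sigma)=\frac12(\sigma^2-1-\ln\sigma^2)$ and

$$\psi_\sigma(r)=\begin{cases}2\sigma\sinh r-r,&e^r\le\sigma,\\ \zeta-\frac12\ln(1+\zeta),&e^r\ge\sigma,\end{cases}$$

where $\zeta\ge0$ solves $\zeta(1+\zeta)=\sigma^2(e^{2r}-1)$. On the second branch, $\sigma^2-1\le\zeta\le e^{2r}-1$. Substitution gives

$$\psi_\sigma(\ln\sigma)-g(\sigma)=\tfrac12(\sigma^2-1), \tag{11}$$

$$\theta\psi_\sigma\big(\tfrac12\ln(1+P)\big)-g(\sigma)=\tfrac12G(P,\theta)\quad\text{if }\sigma^2=1+\theta z. \tag{12}$$

In (12), $z\le P$, so the second branch applies with $\zeta=z$.

The first lemma bounds the relative entropy needed to make the channel output exactly Gaussian. At a given power, the bound decreases as the input carries more information.

**Lemma 1.** *Let $\mathbb EX^2<\infty$, let $Z$ be an independent standard normal variable, and put $\iota=I(X;X+Z)$. For $\sigma\ge1$, there is a function $\widetilde Y$ of $X+Z$ and a further independent standard normal variable $Z'$ such that $\widetilde Y\sim\mathcal N(0,\sigma^2)$ and*

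$$\mathbb E\,D\big(P_{\widetilde Y|X}\,\|\,\mathcal N(X,1)\big)\le\tfrac12\mathbb EX^2+g(\sigma)-\psi_\sigma(\iota).$$

*Proof:* Let $Y=X+Z$ have density $f$ and distribution function $F$. Let $\varphi$ and $\Phi$ be their standard normal counterparts. Put $\tau=\Phi^{-1}\circ F$ and $V=\tau(Y)$, so that $V$ is standard normal. The function $\varphi\circ\Phi^{-1}$ is concave, so

$$f(y)=\mathbb E\varphi(y-X)\le\varphi\big(\Phi^{-1}(\mathbb E\Phi(y-X))\big)=\varphi(\tau(y)).$$

Thus $0<\tau'\le1$, which is a one-dimensional instance of Caffarelli's contraction theorem [16]. Also, $\mathbb E\ln\tau'(Y)=h(V)-h(Y)=-\iota$.

Gaussian integration by parts in $Z$ gives $\mathbb E[ZV]=\mathbb E\tau'(Y)$. Integration by parts in $V$ gives $\mathbb E[YV]=\mathbb E[1/\tau'(Y)]$. Since $\sinh$ is convex on $[0,\infty)$,

$$\mathbb E[XV]=2\,\mathbb E\sinh(-\ln\tau'(Y))\ge2\sinh\iota .$$

For $\kappa\in[0,1]$, set $\widetilde Y=\sigma(\kappa V+\sqrt{1-\kappa^2}\,Z')$. Since $\tau$ is invertible, $h(V|X)=\frac12\ln(2\pi e)-\iota$. The conditional entropy power inequality gives

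$$h(\widetilde Y|X)\ge\tfrac12\ln\big(2\pi e\sigma^2[1-\kappa^2(1-e^{-2\iota})]\big).$$

The mean divergence equals $\frac12\mathbb E(\widetilde Y-X)^2+\frac12\ln(2\pi)-h(\widetilde Y|X)$. It is therefore at most

$$\tfrac12\mathbb EX^2+g(\sigma)-2\sigma\kappa\sinh\iota-\tfrac12\ln\big(1-\kappa^2(1-e^{-2\iota})\big).$$

If $e^\iota\le\sigma$, take $\kappa=1$. Otherwise, choose $\kappa$ so that $\kappa^2(1-e^{-2\iota})=\zeta/(1+\zeta)$. Then $\kappa\le1$ and $2\sigma\kappa\sinh\iota=\zeta$. ∎

Call a function $c$ on $[0,\infty)$ *admissible* if it is increasing and convex, $c(0)=0$, and $\sqrt{rc(r)}$ is convex. The second lemma will let us replace an arbitrary schedule by a periodic one.

**Lemma 2.** *The functions $e^{2r}-1$ and $\psi_\sigma(r)$, $\sigma\ge1$, are admissible.*

*Proof:* On the second branch of $\psi_\sigma$, we have $2\psi_\sigma\ge\zeta$ and

$$\psi_\sigma'=\zeta+\frac{\sigma^2}{1+\zeta}\in[1,1+\zeta],\qquad \psi_\sigma''=\Big(1-\frac{\sigma^2}{(1+\zeta)^2}\Big)\frac{2(1+\zeta)\psi_\sigma'}{1+2\zeta}\ge\frac{\zeta\psi_\sigma'}{1+\zeta}.$$

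The branches agree at $r=\ln\sigma$, where both have derivative $\sigma^2$. Thus both functions in the lemma are continuously differentiable, increasing, and convex, and they vanish at zero.

The second derivative of $\sqrt{rc(r)}$ has the sign of $2cc''-(c'-c/r)^2$. Since $c'(0)\le c/r\le c'$, it suffices to check $2cc''\ge(c'-c'(0))^2$ on each branch.

- For $c=e^{2r}-1$, this reads $8c(1+c)\ge4c^2$.
- On the first branch of $\psi_\sigma$, we have $2cc''\ge4\sigma^2\sinh^2r\ge4\sigma^2(\cosh r-1)^2$.
- On the second branch, $2cc''\ge c'\zeta^2/(1+\zeta)\ge(c'-1)^2$, because $(x-1)^2/x$ increases for $x\ge1$. This suffices since $c'(0)=2\sigma-1\ge1$. ∎

**Theorem 3.** *Every sequence of schemes satisfies $\liminf\overline\Delta/L\ge a_0(\gamma)$. Moreover:*

1. *If $0<\alpha<\gamma/2$ and $a<a_1$, then $\ln C^*(L,a)=\Omega(L^2)$.*
2. *If $0<\alpha<\gamma/2$ and $a<a_2$, then $\ln C^*(L,a)\ge2^{\Omega(L)}$.*
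3. *If $\alpha>\gamma/2$, then $\ln\overline C\ge2^{\Omega(L)}$, uniformly over all schemes.*

*Proof:* We consider schemes along an arbitrary sequence $L\to\infty$.

*Step 1: The information rate.* Fix a small $\delta>0$ and put $\ell=\lceil\delta L\rceil$. Let $B=B_L\to\infty$ be integers with $B\le\ln L$. In this proof, we divide time into *slots* of length $m=\lfloor L/B^2\rfloor$, *blocks* of length $n_1=B^3m$, and *windows* of length $n$. Here $n$ is a multiple of $n_1$, chosen in Step 5.

For a window $(t_0,t_0+n]$, let $\mathcal G$ be generated by $U$, the outputs $Y^{t_0}$, the contents of the updates generated by time $t_0$, and the first $\ell$ bits of every update generated in the window. Within this window, let $\mathcal F_t$ be generated by $\mathcal G$ and $Y^t$. Let $f_t$ be the conditional density of $Y_t$ given $\mathcal F_{t-1}$, and put

$$\iota_t=h(f_t)-\tfrac12\ln(2\pi e).$$

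This is the mutual information of channel use $t$ under the conditional input law. In particular,

$$\iota_t^2\le e^{2\iota_t}-1\le\mathbb E[X_t^2\mid\mathcal F_{t-1}]. \tag{13}$$

For $t$ in a slot starting at time $s$, let $\bar\iota_t$ be the conditional mean, given $\mathcal F_s$, of the average of $\iota$ over the slot. Let $r_t$ be the largest element of $\{0,B^{-2},2B^{-2},\ldots,B^2\}$ not exceeding $\bar\iota_t$. For increasing convex $c$, Jensen's inequality gives

$$\sum_{t\in\text{slot}}c(r_t)\le\sum_{t\in\text{slot}}\mathbb E[c(\iota_t)\mid\mathcal F_s]. \tag{14}$$

Write $\langle\cdot\rangle$ for the expected time average over $[0,H]$. For each $L$, we take $H$ to be a multiple of $n$ so large that

$$\langle X_t^2\rangle\le\gamma+1/L,\qquad\langle\Delta\rangle\le\overline\Delta+1,\qquad\langle e^{\alpha\Delta}\rangle\le2+\overline C/\beta .$$

*Step 2: A small penalty limits the information rate.* Let $\sigma_t$ be either a deterministic constant at least one, or $e^{r_t}$. The vector $(\sigma_t)$ over a window lies in a fixed set of size $\Pi=1$ or $\Pi=(B^4+1)^{n/m}$, respectively. Put $\varepsilon=\lambda n\Pi2^{-\ell}$. We claim that if $\varepsilon\to0$ and $\ln(2+\overline C/\beta)=o(n)$, then

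$$\big\langle\psi_{\sigma_t}(r_t)-g(\sigma_t)\big\rangle\le\gamma/2-\alpha+o(1). \tag{15}$$

At each time in a window, apply Lemma 1 to the law of $X_t$ given $\mathcal F_{t-1}$, with parameter $\sigma_t$ and a fresh $Z_t'$. This gives $\widetilde Y_t$. The variable $\widetilde Y_t/\sigma_t$ is standard normal given $\mathcal F_{t-1}$ and the earlier $Z'$. Hence the vector $(\widetilde Y_t/\sigma_t)$ is independent of $\mathcal G$.

Feed $\widetilde Y$ to the receiver in place of the true outputs in the window. Let $E$ be the event that no update generated in the window is delivered by its end. If we substitute any fixed vector for $(\sigma_t)$ while keeping $(\widetilde Y_t/\sigma_t)$, the decisions become independent, given $U$, of the first $\ell$ bits of these updates. Each decision is then correct with probability at most $2^{-\ell}$. A union bound over the $\Pi$ vectors and over the updates shows that $E$ has probability at least $1-\varepsilon$ in this experiment.

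Let $\mathcal O$ consist of $U$, all contents, and $Y^{t_0}$. As there is no feedback, $\mathcal O$ determines the inputs. Let $D_{\rm w}$ be the relative entropy of the law of $(\mathcal O,\widetilde Y)$ with respect to that of $(\mathcal O,Y)$ over the window. By the chain rule, it is the sum of the mean divergences from $\mathcal N(X_t,1)$ of the law of $\widetilde Y_t$ given $\mathcal O$ and the earlier $\widetilde Y$.

By convexity, conditioning instead on $\mathcal O$, $Y^{t-1}$, and the earlier $Z'$ can only increase each term. The conditional law is then the kernel of Lemma 1 evaluated at $X_t$. Lemma 1 and (14) give

$$D_{\rm w}\le\sum_{t\in\text{window}}\mathbb E\big[\tfrac12X_t^2+g(\sigma_t)-\psi_{\sigma_t}(r_t)\big].$$

By data processing, the true probability of $E$ is at least $\exp(-(D_{\rm w}+\ln2)/(1-\varepsilon))$. On $E$, the age is at least $n-1$ during the last channel use of the window. Averaging over the windows with Jensen's inequality, we obtain

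$$2+\frac{\overline C}\beta\ge\frac1n\exp\Big(\alpha(n-1)-\frac{n\langle\frac12X_t^2+g(\sigma_t)-\psi_{\sigma_t}(r_t)\rangle+\ln2}{1-\varepsilon}\Big).$$

This proves (15).

*Step 3: Deliveries require information.* Put $k=(1-2\delta)L\ln2$. Call a block *regular* if the following holds for all slot boundaries $s<s'$ in it and all $j\ge1$: whenever $j$ updates generated in $(s,s']$ are delivered by time $s'$,

$$\sum_{s<t\le s'}r_t\ge jk. \tag{16}$$

We show that the expected fraction of regular blocks is $1-o(1)$.

Let $i_t=\ln(\varphi(Y_t-X_t)/f_t(Y_t))$. Condition on $U$, and fix $s$, $s'$, and a set of $j$ updates generated in $(s,s']$. Suppose that the outputs in $(s,s']$ were drawn successively from the densities $f_t$. The last $L-\ell$ bits of these updates would then be independent of $Y^{s'}$. All $j$ updates would be delivered by time $s'$ with probability at most $2^{-j(L-\ell)}$.

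The likelihood ratio of the true law to this law is $\exp\sum_{s<t\le s'}i_t$. Thus the true probability that they are all delivered while $\sum i_t\le j(k+\delta L/3)$ is at most

$$e^{j(k+\delta L/3)}2^{-j(L-\ell)}\le e^{-j\delta L/3}$$

for large $L$. Summing over intervals and nonempty sets, and averaging over the Poisson arrivals, gives at most $n_1^2(\exp(\lambda n_1e^{-\delta L/3})-1)=o(1)$.

It remains to compare $i_t$ with $r_t$. Write

$$i_t-r_t=\frac{1-Z_t^2}{2}+\Big[-\ln f_t(Y_t)-\tfrac12\ln(2\pi e)-\bar\iota_t\Big]+(\bar\iota_t-r_t).$$

Let $p$ be the average of $\mathbb EX_t^2$ over the block.

- The first terms are independent and centered, with total variance $n_1/2$.
- The slot sums of the second terms are martingale differences. Since $f_t<1$, splitting according to whether $f_t(y)\ge e^{-|y|}$ gives $f_t\ln^2f_t\le y^2f_t+3e^{-|y|/2}$. Hence $\mathbb E\ln^2f_t(Y_t)\le13+\mathbb EX_t^2$. The total variance is at most $mn_1(13+p)\le(13+p)L^2/B$.
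- The third terms lie between $0$ and $(1+\bar\iota_t^2)/B^2$. By (13), their sum has mean at most $(1+p)L/B$.

Apply Doob's maximal inequality to the first two sums and Markov's inequality to the third. Except with probability $O((1+p)/B)$, we obtain $\sum_{s<t\le s'}(i_t-r_t)\le\delta L/3$ for all slot boundaries in the block. Together with the preceding bound, this gives (16). The average of $p$ over the blocks is at most $\gamma+1/L$, which proves the claim.

*Step 4: Reduction to a periodic schedule.* Assume $\overline\Delta\le aL$. We find a pair $(P,\theta)$, depending on $L$, such that

$$(1-2\delta)A(P,\theta)\le a+o(1),\qquad\langle c(r_t)\rangle\ge(1-o(1))\,\theta\,c\big(\tfrac12\ln(1+P)\big) \tag{17}$$

for all admissible $c$ simultaneously.

Shift a regular block to $[0,n_1]$. List, in order, the $J$ updates generated in the block whose generation times occur as values of $u(t)$ within the block. Let $s_j$ be the start of the slot in which update $j$ is generated. Let $d_j$ be its delivery time, rounded up to a slot boundary.

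Consider a first-come-first-served fluid server of speed $r_t$, with a job of size $k$ released at each $s_j$. Let job $j$ start at $b_j$ and finish at $e_j$. If job $i$ starts its busy period, then (16) on $(s_i,d_j]$ shows that $e_j\le d_j$.

Let $\hat u(t)=\max\{b_j:e_j\le t\}$, with value zero for an empty set. Then $u(t)\le\hat u(t+m)+m$. Put $b_0=0$, $b_{J+1}=n_1$, $M_j=b_j-b_{j-1}$, and $T_j=e_j-b_j$. Since $0\le\hat u\le n_1$,

$$\int_0^{n_1}\Delta(t)\,dt+2mn_1\ge\int_0^{n_1}(t-\hat u(t))\,dt=\frac12\sum_{j\le J+1}M_j^2+\sum_{j\le J}M_jT_j. \tag{18}$$

For a quantity defined on regular blocks, let $\mathsf S[\cdot]$ be its expected sum over the regular blocks in $[0,H]$, divided by $H$. Define

$$\omega=\mathsf S\Big[\sum_{j\le J}M_j\Big],\qquad\widehat T=\frac1\omega\mathsf S\Big[\sum_{j\le J}M_jT_j\Big],\qquad\widehat M=\frac1\omega\mathsf S\Big[\sum_{j\le J+1}M_j^2\Big].$$

By (18), $\mathsf S[M_{J+1}^2]=O(L)$. Since $\mathsf S[1]\le1/n_1$, we get $\mathsf S[M_{J+1}]=O(\sqrt{L/n_1})=o(1)$. Step 3 then gives $\omega=1-o(1)$. Using (18) again,

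$$\widehat T+\widehat M/2\le(a+o(1))L .$$

Also $T_j\le M_{j+1}$, so $\sum M_jT_j\le\sum M_jM_{j+1}\le\sum_{j\le J+1}M_j^2$. Hence $\widehat T\le\widehat M$. Define $\theta=\widehat T/\widehat M$ and $\frac12\ln(1+P)=k/\widehat T$. This gives the first part of (17).

For admissible $c$, put $\mathcal E(T)=Tc(k/T)$. By Jensen's inequality, the integral of $c(r_t)$ during job $j$ is at least $\mathcal E(T_j)$. Up to a constant factor, $\sqrt{\mathcal E(T)}$ equals $T\sqrt{rc(r)}$ at $r=k/T$. It is thus a perspective of a convex function, and is convex. The Cauchy–Schwarz and Jensen inequalities give

$$\langle c(r_t)\rangle\,\omega\widehat M\ge\Big(\mathsf S\Big[\sum_{j\le J}M_j\sqrt{\mathcal E(T_j)}\Big]\Big)^2\ge\omega^2\mathcal E(\widehat T).$$

This is the second part of (17).

*Step 5: Choice of the window.* Taking $c(r)=e^{2r}-1$ in (17) and using (13) and (14), we obtain $\theta P\le\gamma+o(1)$. The pairs $(P,\theta)$ therefore lie in a compact set, and we may pass to a convergent subsequence. Its limit shows that $(1-2\delta)a_0(\gamma)\le a$. Since $\delta$ is arbitrary, the first assertion follows, for example with $n=n_1$.

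Suppose that claim 1 fails. Then some sequence of schemes has $\overline\Delta\le aL$ and $\ln(2+\overline C/\beta)=o(L^2)$. Let $B\to\infty$ so slowly that this logarithm is $o(L^2/B^4)$. Take

$$n=n_1\lceil L/B^5\rceil\sim L^2/B^4,\qquad\sigma_t=e^{r_t}.$$

Then $\ln\Pi=O(L\ln B/B^2)=o(L)$, so $\varepsilon\to0$. By (11) and (15), $\langle e^{2r_t}-1\rangle\le\gamma-2\alpha+o(1)$. By (17), the limiting pair satisfies $\theta P\le\gamma-2\alpha$. Thus $(1-2\delta)a_1\le a$, a contradiction for small $\delta$.

Suppose that claim 2 fails. Then some sequence has $\overline\Delta\le aL$ and $\ln(2+\overline C/\beta)\le2^{o(L)}$. Take $n=n_1\lceil2^{\ell/2}\rceil$, so that (15) holds uniformly over constant $\sigma$. With $(P,\theta)$ from Step 4, choose $\sigma^2=1+\theta z$. Equations (12), (15), and (17), with $c=\psi_\sigma$, give $G(P,\theta)\le\gamma-2\alpha+o(1)$. The limiting pair is feasible for $a_2$. Thus $(1-2\delta)a_2\le a$, again a contradiction.

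Finally, if claim 3 fails, use the same $n$ with $\sigma=1$. The left side of (15) is nonnegative, so $\alpha\le\gamma/2$, a contradiction. This argument needs no bound on $\overline\Delta$. ∎

Jensen's inequality gives $\overline C\ge\beta(e^{\alpha\overline\Delta}-1)$, so every scheme has $\ln\overline C=\Omega(L)$. For $0<\alpha<\min\{\lambda,\gamma/2\}$, Theorems 2 and 3 therefore yield

$$\ln C^*(L,a)\ \begin{cases}=\Theta(L),&a>a_1,\\ =\Theta(L^2),&a_2<a<a_1,\\ \ge2^{\Omega(L)},&a<a_2.\end{cases} \tag{19}$$

In the last case the penalty may be infinite. We make no claim at the two thresholds.

We now identify when protection is free. Let $\gamma_c\approx15.8$ be the positive root of $(1+\gamma)\ln(1+\gamma)=3\gamma$.

**Corollary 1.** *Let $\gamma<\gamma_c$. Let $P_0>0$ solve $(1+P_0)\ln(1+P_0)-P_0=2\gamma$, and put*

$$\alpha_0=\tfrac12\big(\gamma-G(P_0,\gamma/P_0)\big).$$

*Then $\alpha_0>0$. If $0<\alpha\le\alpha_0$ and $\alpha<\lambda$, then $a_2=a_0(\gamma)<a_1$. Hence requiring a finite penalty does not change the minimum average AoI to first order in $L$.*

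*Proof:* In the definition of $a_0(\gamma)$, the best duty cycle is $\theta=\min\{1,\gamma/P\}$. The objective decreases for $P\le\gamma$. For $P\ge\gamma$, its derivative has the sign of $(1+P)\ln(1+P)-P-2\gamma$. Since $\gamma<\gamma_c$, the minimum is at $P_0>\gamma$, where $\theta<1$. By (2), $\alpha_0>0$.

Concavity of the logarithm gives $G\ge\theta z>0$, so $\alpha_0<\gamma/2$. The pair $(P_0,\gamma/P_0)$ is feasible for $a_2$ when $\alpha\le\alpha_0$, so $a_2=a_0(\gamma)$. Finally, $a_0$ is strictly decreasing, so $a_1>a_0(\gamma)$. The last statement follows from Theorems 2 and 3. ∎

## IV. Numerical Results

We evaluate the thresholds at $\gamma=3$, the SNR used in [5], for any $\lambda>\alpha$. Here $P_0\approx5.14$, the duty cycle is about $0.584$, $a_0(3)\approx1.418$, and $\alpha_0\approx0.368$. Table I compares (3) with (4). The last two entries for $a_2$ come from the feasible pairs $(P,\theta)=(9.8,0.3)$ and $(7.19,0.25)$.

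**Table I.** Limiting average AoI per update bit at $\gamma=3$.

| $\alpha$ | Three strategies, finite penalty | $a_1$, penalty $e^{O(L)}$ | $a_2$, penalty $e^{O(L^2)}$ |
|---|---|---|---|
| 0.1 | $\ge2.13$ | 1.46 | 1.42 |
| 0.3 | $\ge3.19$ | 1.58 | 1.42 |
| 0.7 | $\ge7.89$ | 1.93 | $\le1.56$ |
| 1.0 | impossible | 2.49 | $\le1.98$ |

As $\alpha\to0$, the bound (4) tends to $1.5$. The difference between $1.5$ and $1.42$ is due only to sending packets in bursts. The rest of the gap is due to the cost of protection. This cost is at least of order $\sqrt\alpha$ for the three strategies, is $O(\alpha)$ for $a_1$, and is zero for $a_2$ up to $\alpha_0$.

These values are limits for large $L$ under an average power constraint. They do not predict the gain at a particular packet size or under a peak power limit.

## V. Conclusion

We characterized the trade-off between average AoI and the growth order of the exponential AoI penalty for large updates over the Gaussian channel without feedback. The model has an average power constraint, shared randomness, and known generation times. For $0<\alpha<\min\{\lambda,\gamma/2\}$, keeping the penalty at $e^{O(L)}$ costs, to first order, as much average AoI as lowering the SNR by $2\alpha$. Allowing a penalty of $e^{O(L^2)}$ lets packet timing lower the threshold to $a_2$, and any further first-order reduction makes the penalty at least doubly exponential. Thus the reliability requirement expressed by $\alpha$ need not be met by every packet, and for $\gamma<\gamma_c$ and small $\alpha$ it costs no average AoI to first order.

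## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

[2] Y. Sun, E. Uysal-Biyikoglu, R. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," in *Proc. IEEE INFOCOM*, 2016.

[3] H. Hu, K. Xiong, Y. Lu, B. Gao, P. Fan, and K. B. Letaief, "$\alpha$-$\beta$ AoI penalty in wireless-powered status update networks," *IEEE Internet Things J.*, vol. 9, no. 1, 2022.

[4] R. Devassy, G. Durisi, G. C. Ferrante, O. Simeone, and E. Uysal, "Reliable transmission of short packets through queues and noisy channels under latency and peak-age violation guarantees," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 4, 2019.

[5] Z. Tang, N. Yang, X. Zhou, and J. Lee, "Average age of information penalty of short-packet communications with packet management," arXiv:2210.15672, 2022.

[6] R. D. Yates, E. Najm, E. Soljanin, and J. Zhong, "Timely updates over an erasure channel," arXiv:1704.04155, 2017.

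[7] E. Najm, E. Telatar, and R. Nasser, "Optimal age over erasure channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, 2022.

[8] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[9] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[10] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[11] A. Baknina, O. Ozel, J. Yang, S. Ulukus, and A. Yener, "Sending information through status updates," in *Proc. IEEE ISIT*, 2018.

[12] V. M. Blinovsky, "Error probability exponent of list decoding at low rates," *Probl. Inf. Transm.*, vol. 37, no. 4, 2001.

[13] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

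[14] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249, 2020.

[15] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[16] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.
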